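# A Short Consistency Proof for a Neural Estimator of Conditional Mutual Information with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional mutual information can be estimated by training a classifier to separate observed triples from triples assembled by nearest-neighbor resampling. Molavipour, Ghourchian, Bassi, and Skoglund gave a strong consistency theorem for this estimator on stationary, geometrically mixing Markov sources. Their argument rests on the uniform convergence theory of nearest-neighbor regression. In this paper, we give a short proof that does not use that theory. One lemma, derived from Bernstein's inequality for independent variables, controls the fluctuations of both sample batches. The bias of the resampling vanishes by Lebesgue's differentiation theorem, and Pinsker's inequality relates the loss of the classifier to the error of the estimate. The proof covers the whole original range of parameters and needs no Markov property, compact support, or smoothness in the data variables.

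**Keywords:** conditional mutual information; neural networks; nearest neighbors; mixing processes; strong consistency

## 1. Introduction

Neural estimators of information measures evaluate a variational bound on the KL-divergence at a function learned from data. The function can be found by maximizing the bound [1] or by training a classifier [2]. For the conditional mutual information (CMI), the classifier needs examples from $p(x|z)p(y,z)$, a density that is never observed. The *isolated $k$-NN* method of [3] creates them by combining the $(y,z)$ part of one sample with the $x$ parts of its $k$ nearest neighbors in $z$.

In a time series, a sample and its neighbors are dependent. Molavipour, Ghourchian, Bassi, and Skoglund [4] (Theorem 1) treated this case, and we know of no other proof of their theorem. Consistency has also been established for a recurrent estimator of directed information [5] (see the survey [6]), but that estimator does not use nearest-neighbor resampling.

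The proof in [4] starts from Collomb's theorem on uniform convergence of $k$-NN regression under mixing [7]. It argues that this theorem survives the deletion of the isolated samples, and then makes it uniform in $y$ by a covering argument and a Lipschitz condition. Cesàro means, Birkhoff's theorem, a second covering argument, and lemmas from [2,3] complete it.

Our observation is that uniformity over the space is unnecessary, because neighbors are only sought for at most $n$ query points, each of which is itself a sample. We split time into classes of well-separated indices and *add the index of the query to every class*. The query and the class are then almost independent, so the query can be frozen and Bernstein's inequality applied. This replaces Collomb's theorem, its adaptation to deleted samples, the covering in $y$, and the ergodic theorem.

The other ideas are known. The comparison of $k$ nearest neighbors with a ball of probability $k/n$ is taken from Devroye, Györfi, Krzyżak, and Lugosi [8]; see [9] for recent work with such balls. Devroye [10] used differentiation of measures to control the bias of local averages. Comparing separated samples with independent ones is the standard blocking technique (see Yu [11]). Gao, Hou, and Lin [12] use blocks of logarithmic length to bound nearest-neighbor radii at a fixed query. The envelope argument at the end of Appendix B is that of Maker [13] and Breiman [14]. The passage from excess loss to estimation error follows the plan of [2].

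Section 2 fixes the notation and lists the standard facts we use. Section 3 defines the estimator and states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

The data are $U_i=(X_i,Y_i,Z_i)$, $i\ge1$, with components in Euclidean spaces. Each $U_i$ has law $P$ and density $p(x,y,z)$. We write $\mu$ for the law of $Z_i$, and $Q$ for the law with density $q(x,y,z):=p(x|z)p(y,z)$. The integral of $g$ against a measure $\nu$ is $\nu g$, and $[n]:=\{1,\dots,n\}$. All functions are Borel measurable, and logarithms are natural.

### 2.2. Information Measures and the Variational Bound

The CMI is $I(X;Y|Z):=P\log(p/q)$. The Donsker–Varadhan (DV) lower bound [15] on it is $P\log\Gamma-\log Q\Gamma$, for a positive function $\Gamma$. Given a classifier $\omega$ with values in $(0,1)$, put

$$\Gamma_\omega:=\frac{\omega}{1-\omega},\qquad L(\omega):=-\tfrac12P\log\omega-\tfrac12Q\log(1-\omega).$$

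The ideal classifier is $\omega^*:=p/(p+q)$, defined where $p+q>0$. It satisfies $\Gamma_{\omega^*}=p/q$.

### 2.3. Standard Facts

We use four textbook results.

- **Bernstein's inequality.** If the $\xi_j$ are independent and centered, $|\xi_j|\le1$, and $\sum_j\operatorname{Var}\xi_j\le v$, then $\mathbb P(|\sum_j\xi_j|>t)\le2\exp\big(-t^2/(2v+2t/3)\big)$ for $t>0$.
- **Lebesgue's differentiation theorem.** If $f\in L^1(\mathbb R^d)$, then for almost every $z$, the average of $f$ over a ball centered at $z$ tends to $f(z)$ as the radius tends to zero.
- **Scheffé's lemma.** Probability densities that converge almost everywhere to a probability density converge to it in $L^1$.
- **Pinsker's inequality.** For $a,b\in(0,1)$, $d(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge2(a-b)^2$.

## 3. Main Results

We first recall the estimator of [4], writing each batch as an empirical measure.

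### 3.1. Batch Construction

Let $(W_i)_{i\ge1}$ and $(W_i')_{i\ge1}$ be i.i.d. Bernoulli sequences with parameters $\alpha,\alpha'>0$, independent of the data. Let the integers $k=k(n)$ and $s=s(n)$ satisfy

$$\frac{k}{(\log n)^2}\to\infty,\qquad s\to\infty,\qquad \frac kn\to0,\qquad\frac sn\to0.\tag{1}$$

Condition (25) of [4] requires the first two limits together with $sk=n$, so it implies (1).

**Definition 1** (Joint batch)**.** *With $\mathcal I_n:=\{i\in[n]:W_i=1\}$, set*

$$P_ng:=\frac1{|\mathcal I_n|}\sum_{i\in\mathcal I_n}g(U_i).$$

**Definition 2** (Product batch)**.** *The isolated indices are $\mathcal I_n':=\{i\in[s]:W_i'=1\}$. For $i\in\mathcal I_n'$, let $\mathcal A_i$ consist of the $k$ indices $j\in[n]\setminus\mathcal I_n'$ with the smallest $\|Z_j-Z_i\|_2$, with ties broken arbitrarily. Set*

$$Q_ng:=\frac1{|\mathcal I_n'|}\sum_{i\in\mathcal I_n'}\frac1k\sum_{j\in\mathcal A_i}g(X_j,Y_i,Z_i).$$

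We also write $P_n'g:=|\mathcal I_n'|^{-1}\sum_{i\in\mathcal I_n'}g(U_i)$ for the average over the isolated samples. Almost surely, all three measures are defined for large $n$.

### 3.2. Training the Classifier

Let $\omega_\theta$, $\theta\in\Theta$, be the output of the network, clipped to $[\tau,1-\tau]$ for a fixed $\tau>0$. The trained classifier is $\hat\omega_n:=\omega_{\hat\theta_n}$, where $\hat\theta_n$ minimizes over $\Theta$ the empirical loss

$$L_n(\omega_\theta):=-\tfrac12P_n\log\omega_\theta-\tfrac12Q_n\log(1-\omega_\theta).$$

The approximation error of the network is

$$\delta:=\inf_{\theta\in\Theta}L(\omega_\theta)-L(\omega^*).$$

### 3.3. Estimation of the DV Bound

The estimator is

$$\hat I^n_{DV}:=P_n\log\Gamma_{\hat\omega_n}-\log Q_n\Gamma_{\hat\omega_n}.\tag{2}$$

Equation (21) of [4] is printed with a plus sign between the two terms, while the proof there uses the minus sign. We bound the terms separately, so our results hold for either sign.

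### 3.4. Consistency Analysis

We show that the two batches converge to $P$ and $Q$, and then pass to the estimator.

**Assumption 1.** *The process $(U_i)$ is stationary and geometrically $\phi$-mixing. That is, there are $c<\infty$ and $\rho\in(0,1)$ such that*

$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le c\rho^\ell\,\mathbb P(E)$$

*for all $t,\ell\ge1$, $E\in\sigma(U_1,\dots,U_t)$, and $E'\in\sigma(U_{t+\ell},U_{t+\ell+1},\dots)$.*

#### 3.4.1. Convergence for the Joint Batch

**Proposition 1.** *Under Assumption 1 and (1), every bounded $g$ satisfies $P_ng\to Pg$ and $P_n'g\to Pg$ almost surely.*

The proof is in Appendix A.

#### 3.4.2. Convergence for the Product Batch

**Proposition 2.** *Under Assumption 1 and (1), every bounded $g$ satisfies $Q_ng\to Qg$ almost surely.*

The proof is in Appendix B. Bounded test functions suffice for what follows, because the network is clipped.

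#### 3.4.3. Convergence of the Overall Estimation

**Assumption 2.** *The set $\Theta$ is a compact subset of a Euclidean space, and there is $B<\infty$ with $|\omega_\theta(u)-\omega_{\theta'}(u)|\le B\|\theta-\theta'\|_2$ for all $u,\theta,\theta'$.*

**Assumption 3.** *Wherever $p+q>0$, we have $\tau\le\omega^*\le1-\tau$.*

Assumption 1 is contained in Assumptions 1 and 2 of [4]. Assumption 2 is Assumption 4 there, and Assumption 3 follows from Assumption 5 there.

**Theorem 1.** *Under Assumptions 1–3 and (1), almost surely,*

$$\limsup_{n\to\infty}\big|\hat I^n_{DV}-I(X;Y|Z)\big|\le2\tau^{-3}\sqrt\delta.\tag{3}$$

*In particular, if the network has the approximation property $\delta=0$, then $\hat I^n_{DV}\to I(X;Y|Z)$ almost surely.*

The proof is in Appendix C.

**Remark 1.** The last assertion contains Theorem 1 of [4]. The property $\delta=0$ is not among the numbered assumptions of that paper. It is Equation (A38) there, which opens the proof and is attributed to universal approximation.

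This property has to be read as a requirement on the network, since the statement is false without it. For example, take i.i.d. data with density $1+\frac12(2x-1)(2y-1)$ on $[0,1]^3$, take $\tau=1/4$, and let $\Theta=\{0\}$, so that $\omega_\theta\equiv1/2$. All five assumptions of [4] hold, but $\hat I^n_{DV}=0<I(X;Y|Z)$.

One may instead understand the appeal to universal approximation as allowing the network to depend on the target accuracy, or to grow with $n$. The bound (3) covers both readings, with no hypothesis on $\delta$.

**Corollary 1.** *Let Assumptions 1 and 3 and (1) hold. There is a sequence of networks satisfying Assumption 2 whose estimators $\hat I^{n,m}_{DV}$, $m\ge1$, have the following properties.*

*(a) For each $\epsilon>0$ and all large $m$, $\limsup_n|\hat I^{n,m}_{DV}-I(X;Y|Z)|\le\epsilon$ almost surely.*

*(b) For some $m(n)\to\infty$, which may depend on the source, $\hat I^{n,m(n)}_{DV}\to I(X;Y|Z)$ almost surely.*

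The proof is in Appendix D.

## 4. Conclusions and Future Directions

We derived the consistency of the isolated $k$-NN estimator from one concentration lemma, applied only at the observed query points. The proof also explains the condition $k/(\log n)^2\to\infty$: one logarithm separates the samples in time, and the other pays for the union bound. Mixing enters only through inequality (A1) below, so the results hold for any stationary source that satisfies it. A natural next step is to obtain convergence rates, which would require regularity of $z\mapsto p(\cdot|z)$ to quantify the bias.

## Appendix A. Proof of Proposition 1

Both propositions rest on the following lemma.

**Lemma A1.** *Let Assumption 1 hold and let $\kappa_n/(\log n)^2\to\infty$. Let $\mathcal J_n\subseteq[n]$ be random sets independent of the data. Let $h_n(u,v)\in[0,1]$ be deterministic functions with $\bar h_n(u):=\int h_n(u,v)P(dv)\le\kappa_n/n$ for all $u$. Then, almost surely,*

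$$\max_{i\in[n]}\Big|\sum_{j\in\mathcal J_n}\big(h_n(U_i,U_j)-\bar h_n(U_i)\big)\Big|=o(\kappa_n).$$

**Proof.** Suppose that $t_1<\dots<t_m$ have gaps of at least $\ell$. By Assumption 1, for each Borel set $D$,

$$\big|\mathbb P(U_{t_m}\in D\mid U_{t_1},\dots,U_{t_{m-1}})-P(D)\big|\le c\rho^\ell\quad\text{a.s.}$$

This holds simultaneously on a countable generating algebra, and hence for all $D$. Replacing $U_{t_m}$ by an independent copy therefore moves the joint law by at most $c\rho^\ell$ in total variation. By induction,

$$\sup_D\big|\mathbb P\big((U_{t_1},\dots,U_{t_m})\in D\big)-P^{\otimes m}(D)\big|\le mc\rho^\ell.\tag{A1}$$

Fix $\epsilon\in(0,1]$ and take $n$ large. Let $\ell:=\lceil C\log n\rceil$, with the constant $C$ chosen so that $c\rho^\ell\le n^{-5}$. Condition on $\mathcal J_n$, fix $i$, and write $\xi_j:=h_n(U_i,U_j)-\bar h_n(U_i)\in[-1,1]$.

The indices with $|j-i|<\ell$ contribute at most $2\ell$ to the sum. Split the other indices of $\mathcal J_n$ into $\ell$ classes by their residue modulo $\ell$. Each class $\mathcal C$ has at most $2n/\ell$ elements, and the elements of $\mathcal C\cup\{i\}$ are at least $\ell$ apart.

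If the samples indexed by $\mathcal C\cup\{i\}$ were independent, then given $U_i$, the variables $\xi_j$, $j\in\mathcal C$, would be independent and centered, each with variance at most $\bar h_n(U_i)\le\kappa_n/n$. So Bernstein's inequality and (A1) give

$$\mathbb P\Big(\Big|\sum_{j\in\mathcal C}\xi_j\Big|>\frac{\epsilon\kappa_n}\ell\Big)\le2\exp\Big(-\frac{\epsilon^2\kappa_n}{5\ell}\Big)+n^{-4}\le3n^{-4},$$

where the last step uses $\kappa_n/(\ell\log n)\to\infty$.

There are at most $n^2$ pairs $(i,\mathcal C)$. Hence the maximum in the lemma exceeds $\epsilon\kappa_n+2\ell$ with probability at most $3n^{-2}$. Since $\ell=o(\kappa_n)$ and $\epsilon$ is arbitrary, the Borel–Cantelli lemma finishes the proof. □

To prove Proposition 1, we may assume $0\le g\le1$. Apply the lemma with $\kappa_n=n$, $h_n(u,v)=g(v)$, and $\mathcal J_n=\mathcal I_n$. Since $|\mathcal I_n|/n\to\alpha$ almost surely, we get $P_ng\to Pg$. The same statement for $(W_i')$, read at the sample sizes $s(n)\to\infty$, is $P_n'g\to Pg$. □

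## Appendix B. Proof of Proposition 2

Again assume $0\le g\le1$. Let $\mathcal S_n(z)$ be the smallest closed ball centered at $z$ with $\mu(\mathcal S_n(z))=k/n$. It exists because $\mu$ has a density. Its radius is 1-Lipschitz in $z$, hence measurable. The radius tends to zero on the support of $\mu$, because $k/n\to0$. Define

$$p_n(x|z):=\frac{\int_{\mathcal S_n(z)}p(x,z')\,dz'}{\int_{\mathcal S_n(z)}p(z')\,dz'},\qquad g_n(y,z):=\int g(x,y,z)\,p_n(x|z)\,dx.$$

*Step 1: replacing the neighbors by a ball.* Apply Lemma A1 with $\kappa_n=k$, $\mathcal J_n=[n]\setminus\mathcal I_n'$, and

$$h_n\big((x,y,z),(x',y',z')\big)=g(x',y,z)\,\mathbf 1\{z'\in\mathcal S_n(z)\}.$$

Here $\bar h_n=(k/n)g_n$, and $|\mathcal J_n|/n\to1$ because $s/n\to0$. Put $\mathcal N_i:=\{j\in\mathcal J_n:Z_j\in\mathcal S_n(Z_i)\}$. Then, almost surely and uniformly in $i$,

$$\sum_{j\in\mathcal N_i}g(X_j,Y_i,Z_i)=k\,g_n(Y_i,Z_i)+o(k).\tag{A2}$$

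The case $g\equiv1$ shows that $|\mathcal N_i|=k+o(k)$.

Both $\mathcal A_i$ and $\mathcal N_i$ are initial segments of $\mathcal J_n$ ordered by distance from $Z_i$, so one contains the other. They therefore differ in $\big||\mathcal N_i|-k\big|=o(k)$ indices, and (A2) remains true with $\mathcal A_i$ in place of $\mathcal N_i$. Dividing by $k$ and averaging over $i\in\mathcal I_n'$ gives

$$Q_ng=P_n'g_n+o(1)\quad\text{a.s.}\tag{A3}$$

*Step 2: shrinking the ball.* Apply Lebesgue's theorem to the numerator and the denominator of $p_n$. For almost every $x$, it gives $p_n(x|z)\to p(x|z)$ for $\mu$-almost every $z$. By Fubini's theorem and Scheffé's lemma,

$$e_n(z):=\int|p_n(x|z)-p(x|z)|\,dx\to0\quad\text{for $\mu$-almost every }z.$$

Let $\bar g(y,z):=\int g(x,y,z)p(x|z)\,dx$. Then $|g_n-\bar g|\le e_n$, and Proposition 1 gives $P_n'\bar g\to P\bar g=Qg$.

For $n\ge m$, we have $e_n\le e_m^*:=\sup_{r\ge m}e_r\le2$. Thus (A3) and Proposition 1, applied to each $e_m^*$, show that almost surely

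$$\limsup_n|Q_ng-Qg|\le\lim_nP_n'e_m^*=\mu e_m^*\quad\text{for all large }m.$$

By dominated convergence, $\mu e_m^*\to0$ as $m\to\infty$. □

## Appendix C. Proof of Theorem 1

*Step 1: the loss controls the error.* For any $\omega$ with values in $[\tau,1-\tau]$, Pinsker's inequality gives

$$L(\omega)-L(\omega^*)=\tfrac12\int(p+q)\,d(\omega^*\|\omega)\ge P(\omega-\omega^*)^2+Q(\omega-\omega^*)^2.$$

The map $t\mapsto t/(1-t)$ is $\tau^{-2}$-Lipschitz on $[\tau,1-\tau]$. Its values lie in $[\tau,\infty)$, where the logarithm is $\tau^{-1}$-Lipschitz. By Assumption 3, these bounds apply to $\omega^*$ too, and $Q\Gamma_{\omega^*}=1$. Also $P\log\Gamma_{\omega^*}=I(X;Y|Z)$. Using the Cauchy–Schwarz inequality in the last step, we obtain

$$\begin{aligned}\big|P\log\Gamma_\omega-I(X;Y|Z)\big|+\big|\log Q\Gamma_\omega\big|&\le\tau^{-3}\big(P|\omega-\omega^*|+Q|\omega-\omega^*|\big)\\&\le2\tau^{-3}\sqrt{L(\omega)-L(\omega^*)}.\end{aligned}\tag{A4}$$

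*Step 2: passing to the trained network.* Let $F(t)$ be any of $\log t$, $\log(1-t)$, $t/(1-t)$, and $\log(t/(1-t))$. Each is Lipschitz on $[\tau,1-\tau]$. By Propositions 1 and 2, almost surely,

$$P_nF(\omega_\theta)\to PF(\omega_\theta)\quad\text{and}\quad Q_nF(\omega_\theta)\to QF(\omega_\theta)$$

for all $\theta$ in a countable dense subset of $\Theta$. By Assumption 2, these functions of $\theta$ share one Lipschitz constant on a compact set, so the convergence is uniform on $\Theta$.

In particular, $L_n(\omega_\theta)\to L(\omega_\theta)$ uniformly. Since $\hat\theta_n$ minimizes the empirical loss, $L(\hat\omega_n)-L(\omega^*)\to\delta$. Uniform convergence and $\Gamma_{\hat\omega_n}\ge\tau$ also show that the two terms of (2) satisfy

$$P_n\log\Gamma_{\hat\omega_n}=P\log\Gamma_{\hat\omega_n}+o(1),\qquad\log Q_n\Gamma_{\hat\omega_n}=\log Q\Gamma_{\hat\omega_n}+o(1).$$

Now (A4) with $\omega=\hat\omega_n$ gives (3). □

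## Appendix D. Proof of Corollary 1

We use Hornik's theorem [16] (Theorem 1): networks with one hidden layer, a bounded nonconstant activation, and a linear output are dense in $L^1(\nu)$ for every finite Borel measure $\nu$ on a Euclidean space.

Let the $m$-th network have $m$ hidden $\tanh$ units, weights and biases in $2^{-m}\mathbb Z\cap[-m,m]$, and a clipped sigmoid output. Its parameter set is finite, so Assumption 2 holds. (For bounded data, all parameters in $[-m,m]$ may be allowed.)

The function $\log(p/q)$ is bounded by Assumption 3. By Hornik's theorem, and dominated convergence when the weights are rounded, the input to the sigmoid can approximate it arbitrarily well in $L^1(P+Q)$ as $m\to\infty$. The clipped sigmoid is Lipschitz and maps $\log(p/q)$ to $\omega^*$. Since the logarithm is Lipschitz on $[\tau,1-\tau]$, the approximation errors $\delta_m$ tend to zero. Part (a) now follows from (3).

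For (b), use (3) to choose $n_1<n_2<\cdots$ such that

$$\mathbb P\Big(\sup_{n\ge n_m}\big|\hat I^{n,m}_{DV}-I(X;Y|Z)\big|>2\tau^{-3}\sqrt{\delta_m}+\frac1m\Big)\le2^{-m}.$$

Set $m(n):=m$ for $n_m\le n<n_{m+1}$, and apply the Borel–Cantelli lemma. □

## References

1. Belghazi, M.I.; Baratin, A.; Rajeshwar, S.; Ozair, S.; Bengio, Y.; Courville, A.; Hjelm, D. Mutual information neural estimation. In Proceedings of ICML, 2018; pp. 531–540.
2. Mukherjee, S.; Asnani, H.; Kannan, S. CCMI: Classifier based conditional mutual information estimation. In Proceedings of UAI, 2019; arXiv:1906.01824.
3. Molavipour, S.; Bassi, G.; Skoglund, M. Neural estimators for conditional mutual information using nearest neighbors sampling. *IEEE Trans. Signal Process.* **2021**, *69*, 766–780.
4. Molavipour, S.; Ghourchian, H.; Bassi, G.; Skoglund, M. Neural estimator of information for time-series data with dependency. *Entropy* **2021**, *23*, 641.
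5. Tsur, D.; Aharoni, Z.; Goldfeld, Z.; Permuter, H. Neural estimation and optimization of directed information over continuous spaces. *arXiv* **2022**, arXiv:2203.14743.
6. Tsur, D.; Sabag, O.; Kashyap, N.; Permuter, H.; Kramer, G. Directed information: Estimation, optimization and applications in communications and causality. *arXiv* **2026**, arXiv:2602.09711.
7. Collomb, G. Nonparametric time series analysis and prediction: Uniform almost sure convergence of the window and k-NN autoregression estimates. *Statistics* **1985**, *16*, 297–307.
8. Devroye, L.; Györfi, L.; Krzyżak, A.; Lugosi, G. On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Stat.* **1994**, *22*, 1371–1385.
9. Györfi, L.; Pestov, V.G.; Walk, H.; Weiss, R. On k-nearest-neighbor regression in metric spaces. *arXiv* **2026**, arXiv:2610.41896.
10. Devroye, L. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Stat.* **1981**, *9*, 1310–1319.
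11. Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **1994**, *22*, 94–116.
12. Gao, Y.; Hou, Y.; Lin, Z. Nearest-neighbor radii under dependent sampling. *arXiv* **2026**, arXiv:2605.14343.
13. Maker, P.T. The ergodic theorem for a sequence of functions. *Duke Math. J.* **1940**, *6*, 27–30.
14. Breiman, L. The individual ergodic theorem of information theory. *Ann. Math. Stat.* **1957**, *28*, 809–811.
15. Donsker, M.D.; Varadhan, S.R.S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* **1975**, *28*, 1–47.
16. Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Netw.* **1991**, *4*, 251–257.
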